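# STRONG FENCHEL DUALITY FOR INFINITE SUMS AND INFORMATION STRUCTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ben-Tal removed the gap from Fenchel's duality in $R^n$ by computing conjugates over the feasible set only. We determine when this device works for an integral of convex functions, each depending on finitely many out of a possibly uncountable set of variables. Static team problems and multistage stochastic programs with convex costs have this form. Fix a Borel pattern saying which variables enter which term. The restricted dual attains the primal value, for every probability measure and every convex integrand with finite optimal value, if and only if the pattern contains neither an infinite path nor infinitely many disjoint detours between two variables. No constraint qualification, semicontinuity or boundedness is assumed. When the condition fails, some countable linear program has an infinite duality gap. A second criterion settles countable sums with a fixed list of terms.

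## 1. Introduction

Let $f$ be convex and $g$ concave on $R^n$, and let their domains meet in a nonempty set $A$. Fenchel's formula for $\inf(f-g)$ requires a regularity condition. Ben-Tal [1] showed that none is required if the conjugates are taken over $A$ alone:

$$(+)\qquad \inf(f-g)=\max\,(g_A^*-f_A^*).$$

He called a dual *strong* if it has this property for all data. His argument rests on the existence of relative interior points in finite dimensions. For a recent treatment see Scott [14].

Many convex programs have infinitely many variables and terms, although the term with index $\omega$ involves only a finite set $S(\omega)$ of variables. In a team problem, for instance, $\omega$ is a scenario, a variable is the action of one agent upon one observation, and the terms are averaged under a prior. The dual variables are then the shadow prices of information.

For integrals whose terms all share one vector variable, qualification-free formulas are given in [2]. Duality for infinite sums is studied in [9]. For nested information, Rockafellar and Wets [12] obtained shadow prices under strict feasibility, boundedness and relatively complete recourse. Pennanen and Perkkiö [10], [11] weakened these hypotheses but retain a constraint qualification. Evstigneev, Vanaei and Zhitlukhin [5] carried the approach over to teams, with finite probability spaces in view.

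Here we ask for which patterns $S$ the restriction in $(+)$, made term by term, gives a strong dual for every prior and every convex cost with finite optimal value. For Borel patterns the answer (Theorem 1) is: exactly when

> (∗) there is no infinite path of distinct variables, and no two variables are joined by infinitely many disjoint detours.

The criterion concerns all priors at once. For a single prior that is not countably supported, only its sufficiency is claimed.

Section 2 defines the dual, and section 3 shows that (∗) is necessary. Sufficiency is proved in sections 4 and 5. The removal of singular multipliers stage by stage is an idea of [12]. In our setting no stages are given, and we construct them from a measurable variant of Schmidt's rank for rayless graphs [13]. Section 6 derives optimality conditions and evaluates (∗) for graphs and for a class of teams. Section 7 treats countable sums with a fixed list of terms.

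For a convex function $f$ and a convex set $C$ we write, as in [1],

- $f_C^*(p)=\sup_{z\in C}\,(p\cdot z-f(z))$,
- $\partial_C f(z)=\{p:\ f(z')\ge f(z)+p\cdot(z'-z)\text{ for all }z'\in C\}$.

We use standard facts on analytic sets [8], including their universal measurability, and the following three results.

**Yosida–Hewitt decomposition** [15]. For a bounded linear functional $\mu$ on $L^\infty(\mathcal G)$, let $\mu^a\in L^1(\mathcal G)$ be the density of its countably additive part. The map $\mu\mapsto\mu^a$ is linear and commutes with multiplication by $L^\infty(\mathcal G)$. If $\mu\ge0$, then $\mu^a$ is the largest $Z\ge 0$ in $L^1(\mathcal G)$ with $E[\varphi Z]\le\mu(\varphi)$ for all $\varphi\ge0$.

**Star–comb lemma, rayless case** [3, Lemma 8.2.2]. Let $U$ be an infinite set of vertices in a connected graph with no infinite path. Then some vertex $c$ has an *infinite fan* to $U$, that is, infinitely many nontrivial paths from $c$ to $U$ that meet only in $c$.

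**Boundedness theorem** [8, Theorem 31.1]. A well-founded analytic relation on a standard Borel space has countable rank.

## 2. The restricted dual

A *pattern* consists of a standard Borel space $\Omega$ of *scenarios*, a standard Borel space $V$ of *variables*, and a nonempty finite *scope* $S(\omega)\subset V$ for each $\omega$. We identify $V$ with a Borel subset of $R$. The size of $S(\omega)$ and its elements, listed in increasing order, are required to be Borel functions of $\omega$.

A *policy* is a Borel function $x:V\to R$. Its restriction to $S(\omega)$ is denoted by $x_\omega$. A *prior* is a probability measure $P$ on $\Omega$. A *convex integrand* is a family of convex functions $f(\cdot,\omega):R^{S(\omega)}\to(-\infty,\infty]$, jointly Borel. We write $f(x)$ for the random variable $f(x_\omega,\omega)$, and $p\cdot x$ for $p(\omega)\cdot x_\omega$. The primal problem is

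$$(\mathcal P)\qquad v=\inf_{x\in A}Ef(x),\qquad A=\{x:\ Ef(x)^+<\infty\}.$$

**We always assume that $v$ is finite.** Then $A$ is nonempty and convex, and $f(x)$ is integrable for $x\in A$.

Random vectors of dimension $|S(\omega)|$ or $1+|S(\omega)|$ are handled separately on each of the sets $\{|S|=m\}$.

**Lemma 1.** Let $\mathcal U$ be a nonempty family of $\mathcal G$-measurable random vectors in $R^m$.

(a) There are $u^1,u^2,\ldots\in\mathcal U$ such that each $u\in\mathcal U$ lies a.s. in the closure of $\{u^j(\omega)\}$.

(b) If $\mathcal U$ is a module over $L^\infty(\mathcal G)$ and $T:\mathcal U\to L^1(\mathcal G)$ is $L^\infty(\mathcal G)$-linear, then $T(u)=q\cdot u$ for some $\mathcal G$-measurable random vector $q$.

**Proof.** (a) For each rational open ball $B$, take countably many members of $\mathcal U$ that realize the essential union of the events $\{u\in B\}$.

(b) Split $\Omega$ into countably many sets of $\mathcal G$, on each of which a fixed finite subfamily of the $u^j$ is a basis of $\operatorname{span}\{u^j(\omega)\}$. On such a set, let $q$ be the vector in this span with $q\cdot u^j=T(u^j)$ for the basis elements. By (a), any $u\in\mathcal U$ is there a combination of the basis elements with measurable coefficients. Linearity gives $T(u)=q\cdot u$ on the subset where these coefficients are bounded by $n$. Let $n\to\infty$. □

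Part (a) gives policies $e^1,e^2,\ldots\in A$, which we take closed under rational convex combinations, such that the convex set

$$C(\omega)=\operatorname{cl}\{e^j_\omega:\ j\ge1\}$$

contains $x_\omega$ a.s. for each $x\in A$. Up to a null set, $C$ does not depend on the choice of the sequence. It is the closed feasible set as seen from the term $\omega$.

Fix $x^\circ\in A$ and let

$$A^\perp=\{p:\ p\cdot(x-x^\circ)\text{ is integrable with mean }0\text{ for all }x\in A\}.$$

The *restricted dual* is

$$(\mathcal D)\qquad \sup_{p\in A^\perp}E\,d_p,\qquad d_p=p\cdot x^\circ-f_C^*(p)=\inf_{z\in C(\omega)}\big[f(z,\omega)-p\cdot(z-x^\circ_\omega)\big].$$

Its objective does not depend on $x^\circ$. In the language of [1], the integrand is restricted to $C$, and the constraint that the vectors $x_\omega$ come from one policy is restricted to $\operatorname{aff}A$. For two equally likely scenarios with the same scope and with costs $2f$ and $-2g$, $(\mathcal D)$ is the right side of $(+)$.

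**Proposition 1.** For every random vector $p$, almost surely

$$d_p=\inf_j\,\big[f(e^j)-p\cdot(e^j-x^\circ)\big].\tag{1}$$

Moreover $\sup(\mathcal D)\le v$.

**Proof.** For almost every $\omega$, the convex function $F(z)=f(z,\omega)-p\cdot z$ is finite on the convex hull of the $e^j_\omega$, hence finite and continuous on $\operatorname{ri}C(\omega)$. Its infimum over the $e^j_\omega$ is therefore a lower bound for $F$ on $\operatorname{ri}C(\omega)$. This bound extends to any $z\in C(\omega)$: take $z_0\in\operatorname{ri}C(\omega)$ and let $\varepsilon\downarrow0$ in
$$F((1-\varepsilon)z+\varepsilon z_0)\le(1-\varepsilon)F(z)+\varepsilon F(z_0).$$
This proves (1), so $d_p$ is measurable. For $x\in A$,

$$f(x)-p\cdot(x-x^\circ)\ge d_p\quad\text{a.s.}\tag{2}$$

Taking expectations with $p\in A^\perp$ gives the second claim. □

## 3. Two obstructions

Let $G$ be the graph on $V$ in which two distinct variables are adjacent if they lie in a common scope. A *ray* is an infinite sequence of distinct variables, consecutive ones being adjacent.

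Let $a\ne b$ be variables. A *detour* from $a$ to $b$ consists of scenarios $\omega_0,\dots,\omega_n$ with $n\ge1$, and *links* $u_1,\dots,u_n\in V\setminus\{a,b\}$, such that

$$a\in S(\omega_0),\qquad u_i\in S(\omega_{i-1})\cap S(\omega_i),\qquad b\in S(\omega_n),$$

and no $S(\omega_i)$ contains both $a$ and $b$. A *bundle* is an infinite sequence of detours from $a$ to $b$ with pairwise disjoint sets of links. Condition (∗) says that the pattern has no ray and no bundle.

In both examples below, $P$ is carried by the countably many scenarios mentioned and charges each of them. A scenario that is mentioned several times receives all the constraints and the sum of the costs. Since scopes are finite, this happens finitely often for each scenario. So every $f(\cdot,\omega)$ is a linear function restricted to a polyhedron. The first example is a form of the cake-eating problem [6]. The second resembles the gaps of semi-infinite programming [4].

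**Example 1.** Let $w_1,w_2,\ldots$ be a ray, with $w_k,w_{k+1}\in S(\omega_k)$. At $\omega_k$ impose $1\ge x(w_k)\ge x(w_{k+1})\ge0$, with cost $(x(w_{k+1})-x(w_k))/P(\omega_k)$. For feasible $x$,

$$Ef(x)=\lim_k x(w_k)-x(w_1).$$

Thus $v=-1$, and the indicator $x^j$ of $\{w_1,\dots,w_j\}$ is optimal for every $j$. The indicator $x^\infty$ of the whole ray is feasible and has cost $0$. For each $\omega$ we have $x^j_\omega=x^\infty_\omega$ for all large $j$.

Suppose that $p\in A^\perp$ and $Ed_p>-\infty$. Fatou's lemma, applied along $x^j$ to the difference of the two sides of (2), gives $0-Ed_p\le-1-Ed_p$. This is impossible, so $\sup(\mathcal D)=-\infty$.

**Example 2.** Take a bundle from $a$ to $b$. At the inner scenarios of the $j$-th detour require $x(u_i)=x(u_{i+1})$, so that its links carry a common value $\tau_j$. At its first and last scenarios require, respectively,

$$\tau_j\ge(1+1/j)\,x(a),\qquad x(b)\ge\tau_j .$$

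Place linear costs at one scenario containing $a$ and one containing $b$ so that $Ef(x)=x(b)-x(a)$ on $A$. Then $A$ is a cone, and $v=0$ is attained at $x^\circ=0$.

Suppose that $p\in A^\perp$ and $Ed_p>-\infty$. For each atom $\omega$ of $P$, the function $f(x_\omega,\omega)-p(\omega)\cdot x_\omega$ agrees on $A$ with a linear function $s_\omega$ of $x_\omega$. By (2), $s_\omega$ is bounded below on the cone $A$. Hence

$$s_\omega\ge0\ \text{ on }A,\qquad \sum_\omega P(\omega)s_\omega(x)=Ef(x)\ \text{ for }x\in A.\tag{3}$$

In particular every $s_\omega$ vanishes at every optimal policy.

Consider the policies given by parameters $x(a),x(b),\tau_1,\tau_2,\dots$ and equal to zero at all other variables. Those with $x(a)=x(b)=-1$ and $\tau_j\in[-1-1/j,-1]$ are optimal. So the coefficient of each $\tau_j$ in $s_\omega$ is zero. Since $s_\omega$ involves at most one of $x(a)$ and $x(b)$, its remaining coefficient is zero as well. But $x(a)=\tau_j=0$, $x(b)=1$ is feasible with cost $1$, contrary to (3). So again $\sup(\mathcal D)=-\infty$.

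## 4. Minimal affine minorants

In this section the pattern is arbitrary. For a policy $x$ put $\hat x(\omega)=(1,x_\omega)$. Let $\mathcal M$ be the space of finite sums $\sum\varphi_j\hat x^j$ with $\varphi_j\in L^\infty$ and $x^j\in A$. Working in $\mathcal M$ takes the place of a regularity condition.

If $x$ is a policy, then

$$\hat x=\sum\varphi_j\hat x^j,\quad \varphi_j\ge0,\quad x^j\in A\quad\Longrightarrow\quad x\in A,\tag{4}$$

because $\sum\varphi_j=1$ and $f(x)\le\sum\varphi_jf(x^j)$.

**Lemma 2.** Let $g$ be a convex integrand such that $g(x)$ is integrable and $Eg(x)\ge v$ for all $x\in A$. Then there is a linear functional $\Lambda$ on $\mathcal M$ with

$$\Lambda(\varphi\hat x)\le E[\varphi g(x)],\qquad\Lambda(\hat x)=v\qquad(x\in A,\ \varphi\in L^\infty_+).\tag{5}$$

It vanishes at every element of $\mathcal M$ of the form $(0,y_\omega)$, where $y$ is a policy.

**Proof.** For $u\in\mathcal M$ let

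$$Q(u)=\inf\Big\{E\sum\varphi_jg(x^j)-v\sum c_j:\ u=\sum(\varphi_j-c_j)\hat x^j,\ \varphi_j\in L^\infty_+,\ c_j\in R,\ x^j\in A\Big\}.$$

Then $Q<\infty$, and $Q$ is subadditive and positively homogeneous.

Consider a representation of $u=0$. Its first coordinate shows that $\sum\varphi_j$ equals the constant $c=\sum c_j$. If $c=0$, the expression to be minimized is $0$. If $c>0$, the policy $x=\sum c_jx^j/c$ lies in $A$ by (4). By convexity of $g$ the expression is then at least $c\,(Eg(x)-v)\ge0$. So $Q(0)=0$, and $Q$ is finite and sublinear.

By the Hahn–Banach theorem there is a linear $\Lambda\le Q$. It satisfies (5), since $Q(\varphi\hat x)\le E[\varphi g(x)]$ and $Q(\pm\hat x)\le\pm v$.

Now let $(0,y_\omega)=\sum_{j=1}^n\varphi_j\hat x^j$, and let $x$ be the average of $x^1,\dots,x^n$. By (4), $x+\varepsilon y\in A$ for small $\varepsilon>0$. Subtracting the equalities in (5) for $x+\varepsilon y$ and for $x$ proves the last claim. □

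Let $\mathcal L$ be the set of random vectors $\ell$ such that, for all $x\in A$,

$$\ell\cdot\hat x\in L^1,\qquad \ell\cdot\hat x\le f(x)\ \text{ a.s.},\qquad E[\ell\cdot\hat x]\ge v .$$

Write $\ell'\le\ell$ if $\ell'\cdot\hat x\le\ell\cdot\hat x$ a.s. for each $x\in A$.

**Lemma 3.** $\mathcal L$ has a minimal element $\ell$. That is, if $\ell'\in\mathcal L$ and $\ell'\le\ell$, then $\ell'\cdot\hat x=\ell\cdot\hat x$ a.s. for each $x\in A$.

**Proof.** Apply Lemma 2 with $g=f$. For $x\in A$ the functional $\mu_x(\varphi)=E[\varphi f(x)]-\Lambda(\varphi\hat x)$ is positive, hence bounded. So $\varphi\mapsto\Lambda(\varphi u)$ is bounded for every $u\in\mathcal M$. By Lemma 1(b), the density of its countably additive part is $\ell_1\cdot u$ for one random vector $\ell_1$. Then $\mu_x^a=f(x)-\ell_1\cdot\hat x$ is nonnegative, and its mean is at most $\mu_x(1)=Ef(x)-v$. Thus $\ell_1\in\mathcal L$.

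Choose $\varepsilon_j>0$ with $\sum\varepsilon_j(Ef(e^j)-v)<\infty$. The function $\Phi(\ell)=\sum\varepsilon_j(E[\ell\cdot\hat e^j]-v)$ is finite and nonnegative on $\mathcal L$. Choose successively $\ell_{n+1}\le\ell_n$ in $\mathcal L$ with

$$\Phi(\ell_{n+1})\le\inf\{\Phi(\ell'):\ \ell'\in\mathcal L,\ \ell'\le\ell_n\}+1/n .$$

Each $\hat x$ with $x\in A$ lies a.s. in $H(\omega)=\operatorname{span}\{\hat e^j(\omega)\}$, so we may project $\ell_n$ onto $H$. By monotone convergence, $\ell_n\cdot\hat x$ converges a.s. and in $L^1$. Hence $\ell_n$ converges a.s. to some $\ell\in\mathcal L$.

If $\ell'\in\mathcal L$ and $\ell'\le\ell$, then $\Phi(\ell')=\Phi(\ell)$. So $\ell'$ and $\ell$ agree on every $\hat e^j$, and therefore on $H$. □

Fix a minimal $\ell$. Apply Lemma 2 again, now with $g(z,\omega)=\ell(\omega)\cdot(1,z)$, and put $\sigma(u)=E[\ell\cdot u]-\Lambda(u)$. This linear functional on $\mathcal M$ satisfies

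$$\sigma(\varphi\hat x)\ge0,\qquad \sigma(\hat x)=E[\ell\cdot\hat x]-v\qquad(x\in A,\ \varphi\in L^\infty_+),\tag{6}$$

$$\sigma(u)=E[\ell\cdot u]\quad\text{if }u=(0,y_\omega)\in\mathcal M\text{ for a policy }y.\tag{7}$$

**Proposition 2.** If $\sigma(\hat x)=0$ for all $x\in A$, then $v=\max(\mathcal D)$.

**Proof.** Write $\ell=(\alpha,p)$. By (6), $E[\ell\cdot\hat x]=v$ on $A$, so $p\in A^\perp$. By (1), $d_p\ge\alpha+p\cdot x^\circ$, so $Ed_p\ge v$. Apply Proposition 1. □

## 5. Characterization of strong duality

**Lemma 4.** Suppose that $G$ has no ray. Then there is a function $h$ from $V$ into a countable ordinal, with all sets $\{h\ge\alpha\}$ analytic, that has the following property. On every nonempty connected set of variables, $h$ attains its maximum, and does so at only finitely many points.

**Proof.** Put $M_0=V$. Let $M_{\alpha+1}$ consist of the points of $M_\alpha$ that have an infinite fan to $M_\alpha$, and take intersections at limit ordinals. Adjacency is an analytic relation and a fan is a countable object. So $M_\alpha$ is analytic for every countable $\alpha$.

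Proper extension of finite paths is an analytic relation, and it is well founded because there is no ray. A path ending in $M_{\alpha+1}$ extends properly to one ending in $M_\alpha$, since some path of the fan avoids its earlier vertices. By induction, a path ending in $M_\alpha$ has rank at least $\alpha$. The boundedness theorem now gives $M_\gamma=\emptyset$ for some countable $\gamma$. Put $h(w)=\max\{\alpha:\ w\in M_\alpha\}$.

A vertex with an infinite fan to $M_\alpha$ has one to every earlier set, and so lies in $M_{\alpha+1}$. Let $K$ be connected and $\beta=\sup_Kh$.

If $\beta$ were not attained, we could choose $w_j\in K$ with $h(w_j)$ strictly increasing to $\beta$. The star–comb lemma gives $c\in K$ with an infinite fan to $\{w_j\}$. Then $c\in M_\alpha$ for all $\alpha<\beta$, so $h(c)\ge\beta$, a contradiction. If $\beta$ were attained infinitely often, the same lemma would give a point of $K$ in $M_{\beta+1}$, again a contradiction. □

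The next lemma supplies the stages. Suppose we are given sets $\Omega=\Omega_0\supset\Omega_1\supset\cdots$ and maps $r_k:\Omega_k\to V$ for $k\ge1$. For $\omega\in\Omega_k$ write

$$t_k=(r_1,\dots,r_k),\qquad I_k=\{i\le k:\ r_i\in S(\omega)\},\qquad S_k=S(\omega)\setminus\{r_1,\dots,r_k\}.$$

Let $\mathcal G_k$ be the $\sigma$-field generated by $r_1,\dots,r_k$, each extended to $\Omega$ by a dummy value. Thus $\mathcal G_0$ is trivial. For $I\subset\{1,\dots,k\}$ let

$$\pi_{k,I}=P(\Omega_k\cap\{I_k=I\}\mid\mathcal G_k).$$

**Lemma 5.** Assume (∗), and let $P$ be a prior. After a null set is deleted from $\Omega$, Borel sets $\Omega_k$, Borel maps $r_k$ and versions of $\pi_{k,I}$ can be chosen so that the following hold.

(i) $\Omega_{k+1}=\{\omega\in\Omega_k:\ S_k(\omega)\ne\emptyset\}$. If $\omega\in\Omega_{k+1}$ and $S(\omega')$ meets $S_k(\omega)$, then $\omega'\in\Omega_{k+1}$ and $t_{k+1}(\omega')=t_{k+1}(\omega)$.

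(ii) On $\Omega_{k+1}$ there is a $\mathcal G_{k+1}$-measurable index set $J_k$, with $I_k\subset J_k\subset\{1,\dots,k\}$, such that on
$$X_k=\{\omega\in\Omega_{k+1}:\ \pi_{k,J_k}=0\}$$
the map $r_{k+1}$ takes only finitely many values for each value of $t_k$.

(iii) There is no infinite sequence $(\rho_1,\rho_2,\dots)$ with $(\rho_1,\dots,\rho_k)\in t_k(\Omega_k)$ for all $k$.

**Proof.** Order $V$ lexicographically by $(h(w),w)$. By Lemma 4, every nonempty connected set has a largest element.

Suppose that $\Omega_k$ and $t_k$ have been defined, and that every scenario whose scope meets $S_k(\omega)$, where $\omega\in\Omega_k$, lies in $\Omega_k$ and has the same $t_k$ as $\omega$. This is trivial for $k=0$. Choose the $\pi_{k,I}$ as Borel functions of $t_k$. Delete the null set of $\omega\in\Omega_k$ at which $\pi_{k,I_k}=0$, and define $\Omega_{k+1}$ as in (i).

Let $\Gamma_k$ be the graph on $\bigcup_{\omega\in\Omega_{k+1}}S_k(\omega)$ that joins two variables when they lie in a common $S_k(\omega)$. It is an analytic subgraph of $G$. Each $\omega\in\Omega_{k+1}$ *belongs* to the component $K$ of $\Gamma_k$ that contains $S_k(\omega)$. All scenarios belonging to $K$ have the same $t_k$. Let $r_{k+1}(\omega)$ be the largest element of $K$. Let $J_k(\omega)$ be the union of the sets $I_k(\omega')$ over all $\omega'$ belonging to $K$.

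The set of $\omega$ whose component meets $\{w:\ h(w)\ge\alpha,\ w>c\}$ is analytic for every $\alpha$ and every real $c$. So is the set of variables whose component has $i\in J_k$. Hence $r_{k+1}$ is universally measurable, and $J_k$ is a universally measurable function of $r_{k+1}$. Deleting a further null set makes both functions Borel. The graph $\Gamma_k$ is not recomputed after this or any later deletion. Property (i) holds by construction and survives later deletions. It implies the inductive assumption for $k+1$.

To prove (ii), fix a value of $t_k$, and let $K$ be a component with this value for which $\pi_{k,J_k}=0$. Consider the scenarios that belonged to $K$ when $\Gamma_k$ was formed. Because of the first deletion, none of them has $I_k=J_k$. Among them take $\omega_0$ with $I_k(\omega_0)$ maximal under inclusion, and take $j\in J_k\setminus I_k(\omega_0)$.

Since $K$ is connected, there are such scenarios $\omega_0,\dots,\omega_n$, consecutive ones sharing a variable of $K$, of which only the last has $j\in I_k$. By maximality there is an $i\in I_k(\omega_0)\setminus I_k(\omega_n)$. We have obtained a detour from $r_i$ to $r_j$ with links in $K$. There are finitely many pairs $(i,j)$, so infinitely many such components would give a bundle. This proves (ii).

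Finally, suppose that a sequence as in (iii) exists. Let $K_k$ be the component of $\Gamma_k$ containing $\rho_{k+1}$. Then $K_{k+1}\subset K_k\setminus\{\rho_{k+1}\}$. So the $\rho_k$ are distinct, and the ordinals $h(\rho_k)$ are nonincreasing, hence eventually constant. For large $k$, the maximum of $h$ on $K_k$ is then attained infinitely often, contrary to Lemma 4. □

**Theorem 1.** For every pattern the following are equivalent.

(a) For every prior and every convex integrand with finite optimal value,
$$\inf(\mathcal P)=\max(\mathcal D).$$

(b) $\sup(\mathcal D)>-\infty$ whenever the prior has countable support, each $f(\cdot,\omega)$ is a linear function restricted to a polyhedron, and $(\mathcal P)$ attains a finite minimum.

(c) The pattern has no ray and no bundle.

**Proof.** Clearly (a) implies (b). Examples 1 and 2 show that (b) implies (c).

Assume (c). Take $\ell$ and $\sigma$ from section 4, and the stages from Lemma 5. By Proposition 2 it suffices to show that $\sigma(\hat x)=0$ for all $x\in A$.

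*Step 1. Singular events.* For $u\in\mathcal M$, the functional $\varphi\mapsto\sigma(\varphi u)$ on $L^\infty(\mathcal G_k)$ is bounded, by (6). Let $R_k(u)$ be the density of its countably additive part. The map $R_k$ is $L^\infty(\mathcal G_k)$-linear, and $R_k(\varphi\hat x)\ge0$ for $\varphi\in L^\infty_+$ and $x\in A$.

Call an event $B$ *$k$-singular* if $R_k(1_B\hat x)=0$ for all $x\in A$. By positivity, $R_k(1_Bu)=0$ then holds for all $u\in\mathcal M$. Subevents and finite unions of $k$-singular events are $k$-singular.

Let $D_k\in\mathcal G_k$ be the essential union of the events $\Omega_k\cap\{R_k(\hat x)>0\}$, $x\in A$. Then $\Omega_k\setminus D_k$ is $k$-singular. Since $R_0(\hat x)=\sigma(\hat x)$, we have to show that $D_0$ is null.

*Step 2. A test for singularity.* Let $I\subset\{1,\dots,k\}$. Let $\mathcal N_I$ be the set of sums $\sum\varphi_j\hat x^j$, with $\varphi_j\in L^\infty(\mathcal G_k)$ and $x^j\in A$, such that

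$$\sum_j\varphi_j=0,\qquad\sum_j\varphi_j\,x^j(r_i)=0\quad(i\in I)\qquad\text{a.s. on }\Omega_k.\tag{8}$$

We claim that an event $B\subset\Omega_k\cap\{\pi_{k,I}>0\}$ is $k$-singular provided that

$$R_k(1_Bu)=0\quad\text{for all }u\in\mathcal N_I.\tag{9}$$

Put $\tilde x=1_{\Omega_k}\big(1,(x(r_i))_{i\in I}\big)$. By (9), the map $\sum\varphi_j\tilde x^j\mapsto R_k(1_B\sum\varphi_j\hat x^j)$ is well defined on the $L^\infty(\mathcal G_k)$-module generated by the $\tilde x$, $x\in A$. Lemma 1(b) gives a $\mathcal G_k$-measurable $q_0$ with $R_k(1_B\hat x)=q_0\cdot\tilde x$. This quantity vanishes where $\pi_{k,I}=0$, because that event is in $\mathcal G_k$ and misses $B$.

On $Y=\Omega_k\cap\{I_k=I\}$, the entries of $\tilde x$ are entries of $\hat x$. So there is a random vector $q$ such that, for all $x\in A$,

$$q\cdot\hat x=\frac{1_Y}{\pi_{k,I}}\,R_k(1_B\hat x)\ge0,\qquad E[q\cdot\hat x]=E\,R_k(1_B\hat x)\le\sigma(\hat x).\tag{10}$$

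By (6), $\ell-q\in\mathcal L$. Minimality of $\ell$ gives $q\cdot\hat x=0$, hence $R_k(1_B\hat x)=0$. This proves the claim.

*Step 3. The event $\Omega_k\setminus D_{k+1}$ is $k$-singular.* It is a finite union of events of three kinds.

First, let $B=(\Omega_k\setminus\Omega_{k+1})\cap\{I_k=I\}$. Here $\pi_{k,I}>0$ a.s. and $S(\omega)=\{r_i:\ i\in I\}$. So $1_Bu=0$ for $u\in\mathcal N_I$, and Step 2 applies.

Second, let $B=(\Omega_{k+1}\setminus D_{k+1})\cap\{J_k=I,\ \pi_{k,I}>0\}$. This event lies in $\mathcal G_{k+1}$ and is $(k+1)$-singular. Let $u=\sum\varphi_j\hat x^j$ satisfy (8), and let $\psi\in L^\infty(\mathcal G_{k+1})$. Take versions of $\chi_j=\psi1_B\varphi_j$ that are Borel functions of $t_{k+1}$ on $\Omega_{k+1}$ and vanish off $B$. Define

$$y(w)=\sum_j\chi_j(\omega)\,x^j(w)\quad\text{if }w\in S_k(\omega)\text{ for some }\omega\in\Omega_{k+1},$$

and $y(w)=0$ otherwise. By Lemma 5(i), the value of $t_{k+1}(\omega)$ is determined by $w$, so $y$ is well defined. The resulting map $w\mapsto t_{k+1}(\omega)$ has an analytic graph, so $y$ is universally measurable. It therefore agrees with a policy on almost every scope.

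We check that $\psi1_Bu=(0,y_\omega)$ a.s. The first coordinate vanishes by (8). At a variable $w\in S_k(\omega)$ with $\omega\in\Omega_{k+1}$, the equality is the definition of $y$. For any other pair $\omega$, $w\in S(\omega)$, Lemma 5(i) gives $y(w)=0$. The left side vanishes there too: either $\omega\notin B$, or $w=r_i$ with $i\in I_k\subset I$, and (8) applies.

Now (7) gives $\sigma(\psi1_Bu)=E[\psi1_B\,\ell\cdot u]$. So the functional $\psi\mapsto\sigma(\psi1_Bu)$ is countably additive on $L^\infty(\mathcal G_{k+1})$. Its density is $R_{k+1}(1_Bu)=0$. Hence it vanishes identically, and so does its restriction to $L^\infty(\mathcal G_k)$. Thus (9) holds, and Step 2 applies.

Third, let $B=X_k\setminus D_{k+1}$, which is also $(k+1)$-singular. By Lemma 5(ii), the conditional law of $r_{k+1}$ on $X_k$ given $\mathcal G_k$ is carried by a finite set. List its atoms in increasing order as $w_1,\dots,w_N$. The number $N$ and the $w_j$ are $\mathcal G_k$-measurable, and the events $B_j=X_k\cap\{j\le N,\ r_{k+1}=w_j\}$ cover $X_k$ a.s.

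Fix $j$ and $x\in A$. Put $Z=R_k(1_{B\cap B_j}\hat x)$ and $\theta=P(B_j\mid\mathcal G_k)$. Then $Z=0$ where $\theta=0$. Every $\psi\in L^\infty_+(\mathcal G_{k+1})$ agrees on $B_j$ with some $\varphi\in L^\infty_+(\mathcal G_k)$, so

$$\sigma(\psi1_{B\cap B_j}\hat x)=\sigma(\varphi1_{B\cap B_j}\hat x)\ge E[\varphi Z]=E[\psi\,1_{B_j}Z/\theta].$$

It follows that $1_{B_j}Z/\theta\le R_{k+1}(1_{B\cap B_j}\hat x)=0$, and so $Z=0$. Summing over $j\le n$ gives $R_k(1_B\hat x)=0$ on $\{N\le n\}$. Since $N$ is finite, $B$ is $k$-singular.

*Step 4. Descent.* The event $\Omega_k\cap\{P(D_{k+1}\mid\mathcal G_k)=0\}$ lies in $\mathcal G_k$ and is a.s. contained in $\Omega_k\setminus D_{k+1}$. By Step 3, every $R_k(\hat x)$ vanishes on it. Therefore

$$P(D_{k+1}\mid\mathcal G_k)>0\quad\text{a.s. on }D_k.$$

Suppose that $D_0$ is not null, so that $D_0=\Omega$. Put $\delta_0=1$ and

$$\delta_{k+1}=\delta_k\,1_{D_{k+1}}\big/P(D_{k+1}\mid\mathcal G_k),$$

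with $0/0=0$. Each $\delta_k$ vanishes off $D_k$, and $E[\delta_{k+1}\mid\mathcal G_k]=\delta_k$. So the laws of $t_k$ under the probabilities $\delta_kP$ are consistent, and they are carried by the sets $t_k(\Omega_k)$. Kolmogorov's extension theorem yields a sequence forbidden by Lemma 5(iii). Hence $D_0$ is null, and (a) follows. □

For a given prior, it is enough for strong duality that (∗) hold after deleting a Borel null set, since Theorem 1 applies to the smaller pattern.

## 6. Some related results

### Optimality conditions

**Corollary 1.1.** Assume (∗) and let $v$ be finite.

(a) A policy $\bar x\in A$ is optimal if and only if some $p\in A^\perp$ satisfies $p(\omega)\in\partial_{C(\omega)}f(\bar x_\omega,\omega)$ a.s.

(b) Suppose also that $f(x^\circ_\omega+z,\omega)\le m(\omega)$ whenever $|z|_\infty\le\varepsilon$, for some $\varepsilon>0$ and some integrable $m$. Then every optimal $p$ in $(\mathcal D)$ satisfies $E|p|_1<\infty$, and $E[p\cdot y]=0$ for all bounded policies $y$.

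**Proof.** (a) Take $x^\circ=\bar x$. Then $d_p\le f(\bar x)$, with equality exactly where the subgradient relation holds. Apply Theorem 1 and Proposition 1.

(b) Every policy $x^\circ+y$ with $\sup|y|\le\varepsilon$ is feasible, which gives $E[p\cdot y]=0$. Letting $y$ run through step functions with rational values and breakpoints shows that $C(\omega)$ a.s. contains the cube of radius $\varepsilon$ about $x^\circ_\omega$. So $\varepsilon|p|_1\le m-d_p$. □

For a team, (b) says that the price of each agent's action has conditional mean zero given that agent's observation. This is the classical shadow price of information. If moreover $\operatorname{dom}f(\cdot,\omega)\subset C(\omega)$ a.s., then $f_C^*$ and $\partial_Cf$ are the ordinary conjugate and subdifferential.

### Teams

Let $\Omega=\Xi_1\times\dots\times\Xi_N$, where each *source* $\Xi_s$ is a standard Borel space with at least two points. There are finitely many agents. Agent $i$ observes the sources with indices in $O_i$ and chooses a vector in $R^{n_i}$, $n_i\ge1$. A variable is a triple (agent, observation, coordinate), and $S(\omega)$ consists of the variables used in scenario $\omega$.

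**Corollary 1.2.** For this pattern, statement (a) of Theorem 1 holds if and only if

$$O_i\subset O_j\quad\text{whenever }O_j\setminus O_i\text{ contains the index of an infinite source.}\tag{11}$$

**Proof.** Suppose that $s\in O_j\setminus O_i$ indexes an infinite source and that $s'\in O_i\setminus O_j$. Fix the values of all other sources. Two values of source $s'$ give variables $a,b$ of agent $i$ that lie in no common scope. Each value of source $s$ gives a different variable of agent $j$ adjacent to both. This yields a bundle.

Now assume (11). The sets of infinite sources observed by the agents are then totally ordered by inclusion. Given a ray, let $O$ be the smallest of these sets that occurs infinitely often along it. From some point on, the agents of all its variables observe $O$, so these variables agree on the values of the sources in $O$. But only finitely many variables have these values and belong to an agent whose infinite sources are exactly $O$. So there is no ray.

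Consider a detour starting at a variable $a$ of agent $i$. Its first scope contains $a$ and its last does not. So some link $u$ lies both in a scope containing $a$ and in one not containing $a$. The agent $j$ of $u$ then has $O_i\not\subset O_j$. By (11), $O_j\setminus O_i$ contains only finite sources. Thus there are only finitely many possibilities for $u$, and there is no bundle. □

Nested information satisfies (11). So does a team that acts in periods, sees an arbitrary public signal in each period, and shares its finite-valued private signals with a delay of one period. Condition (11) fails as soon as an infinite-valued public signal reaches an agent who has not learned the private signal of an agent of an earlier period.

### Terms with two variables

**Corollary 1.3.** If every scope has at most two elements, statement (a) of Theorem 1 holds if and only if $G$ has no ray and no infinite 2-connected subgraph.

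**Proof.** A bundle gives infinitely many internally disjoint paths between two vertices, and their union is 2-connected. Conversely, an infinite 2-connected graph with no ray has a vertex $a$ of infinite degree, by König's lemma. After $a$ is deleted, the star–comb lemma gives a vertex $b$ with an infinite fan to the neighbours of $a$. Since scopes have at most two elements, this yields a bundle. □

## 7. A special result for countable sums

In Theorem 1 the prior may omit terms. When the list of terms is fixed, a term can help by carrying a multiplier, and the criterion changes.

Let $\Omega$ and $V$ be countable, with $\Omega$ nonempty. Let each $w\in V$ now stand for a *block* of finitely many real variables. Scopes are nonempty finite sets of blocks, and $G$ is the resulting graph on the blocks. The problem is to minimize $\sum_\omega f_\omega(x_\omega)$ over all $x$ with $\sum_\omega f_\omega(x_\omega)^+<\infty$. It has the form $(\mathcal P)$: choose a prior charging every $\omega$ and put $f(\cdot,\omega)=f_\omega/P(\omega)$. Up to rescaling, $(\mathcal D)$ does not depend on this choice.

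**Theorem 2.** The equality $\inf(\mathcal P)=\max(\mathcal D)$ holds for all block dimensions and all convex functions $f_\omega$ with finite optimal value if and only if

(a) $G$ has no ray, and

(b) for every finite $F\subset V$, all but finitely many components of $G-F$ have their set of neighbours contained in some scope.

If (a) or (b) fails, some linear program attains a finite minimum and has $\sup(\mathcal D)=-\infty$.

**Proof.** Assume (a) and (b), and regard the coordinates of the blocks as the variables. Their graph has no ray, since blocks are finite. It also satisfies (b). Indeed, when finitely many coordinates are deleted, only finitely many components contain another coordinate of an affected block. The remaining components that meet a scope come from components of $G$ minus the affected blocks.

Repeat the construction of Lemma 5, in which no scenario is now deleted. For a fixed value of $t_k$, the components of $\Gamma_k$ are components of the graph minus $\{r_1,\dots,r_k\}$, and their neighbour sets are $\{r_i:\ i\in J_k\}$. Replace the condition $\pi_{k,I}>0$ throughout by the condition that $\{r_i:\ i\in I\}$ lies in some scope, and redefine $X_k$ accordingly. Then Lemma 5(ii) follows from (b), while (i) and (iii) used only the absence of rays.

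In the proof of Theorem 1, only Step 2 needs a change. Since $\mathcal G_k$ is atomic, we may assume that $B$ lies in one atom. Choose $\omega^*$ whose scope contains the variables $r_i$, $i\in I$, of that atom. In (10) take

$$q\cdot\hat x=\frac{1_{\{\omega^*\}}}{P(\omega^*)}\,E\,R_k(1_B\hat x).$$

This is possible because the last factor is an affine function of the $x(r_i)$, $i\in I$. The rest of the proof is unchanged.

If (a) fails, Example 1 applies, with all other terms equal to zero.

Suppose that (b) fails. Then infinitely many components $K_1,K_2,\ldots$ of some $G-F$ have the same neighbour set $Z$, and $Z$ lies in no scope. In particular $|Z|\ge2$. Give the blocks of each $K_j$ dimension $|Z|$, and all other blocks dimension one. Require adjacent blocks of $K_j$ to be equal, so that $K_j$ carries one vector $\tau_j\in R^Z$. Fix $z_0\in Z$ and impose

$$\tau_j(z)\ge x(z)\quad(z\in Z),\qquad\sum_{z\in Z}\tau_j(z)+\tau_j(z_0)/j\le0 .$$

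Each of these inequalities fits in one scope. Distribute the cost $-\sum_{z\in Z}x(z)$ over scopes containing the points of $Z$. The feasible set is a cone, and letting $j\to\infty$ shows that the minimum is $0$.

If $\sup(\mathcal D)>-\infty$, we obtain linear functions $s_\omega$ satisfying (3), as in Example 2. Set all blocks outside $Z\cup\bigcup K_j$ to zero. Whenever $\sum_Zx(z)=0$ and $x(z_0)<0$, all the inequalities can be satisfied strictly, and the resulting policies are optimal. A scope meets at most one $K_j$ and omits a point of $Z$. So the parameters on which $s_\omega$ depends fill a nonempty open set as these optimal policies vary. Hence $s_\omega$ vanishes for all values of the parameters. But $x(z)=\tau_j(z)=-1$ is feasible with cost $|Z|$, contrary to (3). □

In the terminology of [7], condition (b) says that every critical vertex set of $G$ lies in a scope.

## REFERENCES

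[1] Ben-Tal, A., "Strong Fenchel Duality," Research Report CCS 200, Center for Cybernetic Studies, The University of Texas, Austin, 1974.

[2] Correa, R., Hantoute, A. and Pérez-Aros, P., "Qualification conditions-free characterizations of the ε-subdifferential of convex integral functions," *Appl. Math. Optim.* 83 (2021).

[3] Diestel, R., *Graph Theory*, 5th ed., Springer, 2017.

[4] Duffin, R. J. and Karlovitz, L. A., "An infinite linear program with a duality gap," *Management Sci.* 12 (1965).

[5] Evstigneev, I. V., Vanaei, M. J. and Zhitlukhin, M. V., "Team problems and stochastic programming," arXiv:2509.17222.

[6] Gale, D., "On optimal development in a multi-sector economy," *Rev. Econom. Stud.* 34 (1967).

[7] Kurkofka, J. and Pitz, M., "Ends, tangles and critical vertex sets," *Math. Nachr.* 292 (2019).

[8] Kechris, A. S., *Classical Descriptive Set Theory*, Springer, 1995.

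[9] Luc, D. T. and Volle, M., "Duality for optimization problems with infinite sums," *SIAM J. Optim.* 29 (2019).

[10] Pennanen, T. and Perkkiö, A.-P., "Shadow price of information in discrete time stochastic optimization," arXiv:1601.05202.

[11] Pennanen, T. and Perkkiö, A.-P., "Dual solutions in convex stochastic optimization," arXiv:2205.15825.

[12] Rockafellar, R. T. and Wets, R. J.-B., "Nonanticipativity and $L^1$-martingales in stochastic optimization problems," *Math. Programming Stud.* 6 (1976).

[13] Schmidt, R., "Ein Ordnungsbegriff für Graphen ohne unendliche Wege mit einer Anwendung auf n-fach zusammenhängende Graphen," *Arch. Math.* 40 (1983).

[14] Scott, M. S., "Bilateral facial reduction: qualification-free subdifferential calculus and exact duality," arXiv:2510.12244.

[15] Yosida, K. and Hewitt, E., "Finitely additive measures," *Trans. Amer. Math. Soc.* 72 (1952).
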